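# LINEAR FEATURES THAT MAKE POSTERIOR-WEIGHTED MEANS OF A NORMAL MIXTURE NEARLY UNBIASED FOR ALL PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guseman, Peters and Swasdee estimate the class means of a mixture of $m$ normal densities by weighting observations with posterior probabilities computed from a few linear features. We ask how many features keep the bias below $\varepsilon$ for all mixing proportions at once. The features may depend on the class densities but not on the proportions. For fixed $m$, with class covariances at most $I$ and the bias of each class weighted by its proportion, the worst-case number has exact order $(\log 1/\varepsilon)^{m-1}$. The features are explicit, and the bound does not depend on the dimension, the means or the condition numbers. We also determine when the bias is zero for all proportions.

## 1. INTRODUCTION

Let $f_1,\dots,f_m$, $m\ge2$, be normal densities on $\mathbb R^n$ with means $\mu_i$ and positive definite covariances $\Sigma_i$. Let $X$ have density $\sum\alpha_if_i$, with positive proportions $\alpha_i$. For a $k\times n$ matrix $B$ of rank $k\ge1$, write $V$ for its row space, $p_i$ for the density of $BX$ in class $i$, and $p=\sum\alpha_ip_i$. Taking the $\alpha_i$ and $p_i$ as known, Guseman, Peters and Swasdee [6] estimate $\mu_i$ from a sample $x_1,\dots,x_N$ by

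$$\hat\mu_i=\frac1N\sum_{t=1}^N\frac{p_i(Bx_t)}{p(Bx_t)}\,x_t. \tag{1}$$

We weight the biases as they do, use the Euclidean norm, and take the worst case over the proportions:

$$b_i(\alpha)=\alpha_i\big(E\{\hat\mu_i\}-\mu_i\big),\qquad \beta(B)=\sup_\alpha\Big(\sum_i\|b_i(\alpha)\|^2\Big)^{1/2}. \tag{2}$$

Let $g_j(y)=\mu_j+\Sigma_jB^T(B\Sigma_jB^T)^{-1}(y-B\mu_j)$ be the regression of $X$ on $BX$ in class $j$. Conditioning on $BX$ gives

$$b_i(\alpha)=\sum_{j\ne i}\int\frac{\alpha_ip_i\,\alpha_jp_j}{p}\,(g_j-g_i)\,dy. \tag{3}$$

In [6], unbiasedness is obtained from equality of the posterior probabilities given $BX$ and given $X$. This makes $BX$ a sufficient statistic, which ordinarily forces $k=n$ (see [9]). The same report suggests choosing $B$ in advance and estimating the proportions afterward. This raises the question of how many features are needed to make $\beta(B)$ small.

The answer involves the ridgeline function $x(s)$ of Ray and Lindsay [11]. For $s$ in the probability simplex put

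$$P(s)=\sum_l s_l\Sigma_l^{-1},\qquad x(s)=P(s)^{-1}\sum_ls_l\Sigma_l^{-1}\mu_l,\qquad v_j(s)=\Sigma_j^{-1}\big(x(s)-\mu_j\big). \tag{4}$$

Note that $\sum s_jv_j(s)=0$. Let $\mathcal R$ be the span of all the vectors $v_j(s)$.

A *face* is a set $F\subseteq[m]=\{1,\dots,m\}$ with $|F|\ge2$, identified with the corresponding face of the simplex. Its center $s^F$ has entries $1/|F|$ on $F$ and $0$ elsewhere. For $d\ge1$, take the derivatives of orders $0,\dots,d-1$ of the $v_j$, $j\in F$, along $F$ at $s^F$. Let $V_d$ be their span over all faces. Then $V_d\subseteq\mathcal R$ and
$$\dim V_d\le m2^md^{\,m-1}.$$

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

**Theorem 1:** $\beta(B)=0$ if and only if $V\supseteq\mathcal R$. For Lebesgue-almost all class parameters, $\mathcal R=\mathbb R^n$.

**Theorem 2:** Suppose $\Sigma_i\le\sigma^2I$ for all $i$. If $V\supseteq V_d$, then
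$$\beta(B)\le C_m\,\sigma\,(2/3)^d,$$
where $C_m$ depends only on $m$. One may take $C_2=2$.

**Theorem 3:** There is a constant $C_m'$ with the following property. For each $d=2,4,8,\dots$ there are $m$ normal classes in dimension $n=d^{\,m-1}$, with $\frac13I\le\Sigma_i\le I$ and $\|\mu_i\|\le2$, such that every $B$ of rank less than $n/2$ has
$$\beta(B)\ge e^{-C_m'd}.$$

Let $k_m(\varepsilon)$ be the least $k$ such that any $m$ normal classes with $\Sigma_i\le I$, in any dimension, admit a $B$ of rank at most $k$ with $\beta(B)\le\varepsilon$. Taking $d$ of order $\log(1/\varepsilon)$ in Theorems 2 and 3 gives the main result.

**Corollary:** For each $m\ge2$ and all sufficiently small $\varepsilon$, the ratio $k_m(\varepsilon)/(\log1/\varepsilon)^{m-1}$ lies between two positive constants depending only on $m$.

Spaces spanned by Taylor coefficients are a standard tool for linear systems with $q$ parameters. Approximation errors of the form $C\exp(-ck^{1/q})$ are known in that setting [2], [8], with constants that depend on the conditioning of the system. Theorem 2 has no such dependence, because the poles that slow the approximation also reduce the overlap of the classes. This same effect is the obstacle in Theorem 3, where the ridgeline must occupy many dimensions while the classes continue to overlap.

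## 2. APPLICATIONS

The space $V_d$ is found by differentiating the linear system for $x(s)$. Each derivative costs one solution of a system with the fixed matrix $P(s^F)$. Any other features may be added without affecting Theorem 2. The construction uses the true class parameters, so the theorems describe what features can achieve. They do not cover errors in the statistics from which $B$, $\alpha_i$ or $p_i$ are computed.

For two classes, (4) gives $v_1=s_2h$ and $v_2=-s_1h$, where
$$h=(s_2\Sigma_1+s_1\Sigma_2)^{-1}(\mu_2-\mu_1).$$
These are the discriminant directions of Anderson and Bahadur [1]. Put $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. Expanding at $s=(\frac12,\frac12)$ shows that

$$V_d=\operatorname{span}\{h_0,Dh_0,\dots,D^{d-1}h_0\},\qquad h_0=\bar\Sigma^{-1}(\mu_2-\mu_1),\quad D=\bar\Sigma^{-1}(\Sigma_2-\Sigma_1). \tag{5}$$

Thus the first $d$ Krylov vectors generated from Fisher's discriminant give bias at most $2\sigma(2/3)^d$ for every pair of proportions. If $\Sigma_2=c\Sigma_1$, Fisher's feature alone gives zero bias. When $c\ne1$ and $n\ge2$, that feature is not sufficient.

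The theorems also say something about classification. Let $\kappa$ be the class of $X$ and $\pi_i=\alpha_ip_i(BX)/p(BX)$. Then $b_i=E\{(\pi_i-1_{\kappa=i})X\}$. Small bias therefore means that the calibrated predictor $\pi$ is nearly *multiaccurate* for linear functions, and the argument of Gopalan et al. [5] applies. For any logistic model $\tilde\pi_i\propto\exp(\theta_i^TX+c_i)$,
$$E\{-\log\tilde\pi_\kappa\}=E\Big\{-\sum_i\pi_i\log\tilde\pi_i\Big\}+\sum_i\theta_i^Tb_i.$$
Gibbs' inequality now gives, for every $\alpha$,

$$E\{-\log\pi_\kappa\}\le E\{-\log\tilde\pi_\kappa\}+\beta(B)\Big(\sum_i\|\theta_i\|^2\Big)^{1/2}. \tag{6}$$

Up to the last term, one set of features competes with logistic regression on all $n$ measurements, however the proportions change. The number of linear features needed for guarantees of this kind, known as omniprediction, is studied in [7] and [3].

## 3. RESULTS FOR COMPARISON

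The growth of $k_m(\varepsilon)$ comes entirely from the requirement that one $B$ serve all proportions. The following statement is a direct application of a known topological lemma. It is close in spirit to [3], and no novelty is claimed for it.

**Proposition 1:** For a single fixed $\alpha$ and $n\ge m-1$, some $B$ of rank $m-1$ makes every $b_i(\alpha)$ zero. A smaller rank does not always suffice.

**Proof:** The lemma underlying the center transversal theorem [4], [12] states that any $k$ continuous maps assigning to each $k$-dimensional subspace $V\subseteq\mathbb R^n$ a vector in $V^\perp$ have a common zero. By (3), $b_i$ is a continuous function of $V$, $Bb_i=0$, and $\sum b_i=0$. Apply the lemma to $b_1,\dots,b_{m-1}$.

Next let all $\Sigma_i=I$, with affinely independent means. For $u\perp V$, (3) reads $u^Tb_i=\sum_{j\ne i}W_{ij}\,u^T(\mu_j-\mu_i)$ with $W_{ij}>0$. If all $b_i=0$, choosing $i$ to maximize $u^T\mu_i$ shows that the $u^T\mu_j$ are equal. Hence $V$ contains every $\mu_j-\mu_i$. QED.

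In [6] the second moments $S_i$ are also estimated, by replacing the final factor $x_t$ in (1) with $x_tx_t^T$. No exponential rate holds for these estimates $\hat S_i$.

**Proposition 2:** Let $n>k$ and $\delta=(2k)^{-1/2}$. For the equally likely classes $N(0,I)$ and $N(0,(1-\delta)I)$, and every $B$ of rank at most $k$, the operator norm of $\alpha_1(E\{\hat S_1\}-S_1)$ is at least $\delta/8$.

**Proof:** For a unit vector $u\perp V$, the variable $u^TX$ is independent of $BX$ within each class. The computation leading to (3) gives
$$\alpha_1u^T(E\{\hat S_1\}-S_1)u=-\frac\delta4\int\frac{p_1p_2}{p}.$$
By the Schwarz inequality, the integral is at least $(\int\sqrt{p_1p_2})^2\ge(1-\delta^2)^{k/2}\ge\frac12$. QED.

## APPENDIX A

### PROOFS OF THEOREMS 1 AND 2

The estimate (1) depends on $B$ only through $V$, so we assume $BB^T=I$. Write $\iota=\sqrt{-1}$ and $J_l=(B\Sigma_lB^T)^{-1}$. For complex vectors, $V$ denotes its complexification.

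Call $s\in\mathbb C^m$ *admissible for $F$* if it vanishes off $F$, has positive real parts on $F$, and satisfies $\sum s_l=1$. Then $P(s)$ and $J(s)=\sum s_lJ_l$ have positive definite real parts, so (4) still makes sense. Put
$$y(s)=J(s)^{-1}\sum_l s_lJ_lB\mu_l.$$
For every affine function $\ell$, completing the square gives

$$\int\ell(y)\prod_lp_l(y)^{s_l}\,dy=Z(s)\,\ell(y(s)), \tag{7}$$

where

$$Z(s)=\frac{\prod_l(\det J_l)^{s_l/2}}{(\det J(s))^{1/2}}\exp\Big(\tfrac12y(s)^TJ(s)y(s)-\tfrac12\sum_ls_l\,\mu_l^TB^TJ_lB\mu_l\Big)\ne0. \tag{8}$$

For $i\in F$ define
$$r_i(s)=\sum_{j\in F}s_j\big[g_j(y(s))-g_i(y(s))\big].$$

In the integrals below, $s=s^F+\iota\omega$, where $\omega$ is real, supported on $F$, and has sum zero. The measure $d\omega$ is Lebesgue measure in any $|F|-1$ of the coordinates in $F$, divided by $(2\pi)^{|F|-1}$.

Formula (3), with $0/0=0$, extends $b_i$ to all $\alpha\in[0,\infty)^m$. The extension is continuous and homogeneous of degree one.

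**Lemma 1:** There is a decomposition $b_i=\sum_{F\ni i}b_i^F$ in which $b_i^F$ depends only on the $\alpha_l$ with $l\in F$. For each $l\in F$,

$$\|b_i^F(\alpha)\|\le\alpha_l\sum_{j\in F}\int p_l\,\|g_j-g_i\|\,dy. \tag{9}$$

For positive $\alpha$,

$$b_i^F(\alpha)=\int s_i\Big(\prod_{l\in F}\Gamma(-s_l)\,\alpha_l^{s_l}\Big)Z(s)\,r_i(s)\,d\omega. \tag{10}$$

**Proof:** Fix $i\ne j$. Let $\phi_i(t)=\phi_j(t)=te^{-t}$, and let $\phi_l(t)=e^{-t}-1$ for the other indices. For $a\in[0,\infty)^m$,
$$\frac{a_ia_j}{\sum_la_l}=\int_0^\infty a_ia_j\prod_le^{-ta_l}\,dt=\sum_{F\supseteq\{i,j\}}K_{ij}^F(a),$$
where
$$K_{ij}^F(a)=\int_0^\infty\prod_{l\in F}\phi_l(ta_l)\,\frac{dt}{t^2}.$$
Define
$$b_i^F(\alpha)=\sum_{j\in F\setminus\{i\}}\int K_{ij}^F(\alpha_1p_1,\dots,\alpha_mp_m)(g_j-g_i)\,dy.$$
By (3), these sum to $b_i$.

Each $|\phi_l(t)|$ is at most $\min(t,1)$. For $l\in F\setminus\{i\}$, this gives
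$$|K_{ij}^F(a)|\le\int_0^\infty a_la_ie^{-ta_i}dt\le a_l.$$
Exchanging $i$ and $j$ covers $l=i$. This proves (9).

For $0<\operatorname{Re}z<1$, the integral $\int_0^\infty\phi_l(t)t^{-z-1}dt$ converges absolutely. It equals $-z\Gamma(-z)$ for $l=i,j$, and $\Gamma(-z)$ otherwise. Set $a_i=1$ and integrate $K_{ij}^F$ against $\prod_{l\in F\setminus\{i\}}a_l^{-s_l-1}da_l$. By Fubini's theorem and $\sum s_l=1$, the result is $s_is_j\prod_{l\in F}\Gamma(-s_l)$, which decays exponentially in $\omega$. Mellin inversion and homogeneity give
$$K_{ij}^F(a)=\int s_is_j\prod_{l\in F}\Gamma(-s_l)\,a_l^{s_l}\,d\omega.$$
Substitute $a_l=\alpha_lp_l$, interchange the absolutely convergent integrals, and use (7). QED.

By (9), setting $\alpha_l=0$ removes the terms $b_i^F$ with $l\in F$ and leaves the others unchanged. Inclusion and exclusion therefore expresses $b_i^{[m]}(\alpha)$ as a signed sum of $2^m$ values of $b_i$, at points obtained by setting coordinates of $\alpha$ to zero. Hence

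$$\|b_i^{[m]}(\alpha)\|\le2^m\beta(B)\sum_l\alpha_l. \tag{11}$$

**Lemma 2:** Let $s$ be admissible for $F$, and let $i,j\in F$.

(a) The following vector lies in $V$:
$$v_j(s)-\Sigma_j^{-1}\Big(r_j(s)-P(s)^{-1}\sum_{l\in F}s_l\Sigma_l^{-1}r_l(s)\Big).$$

(b) For a locally bounded function $c(s)$, depending on $B$ and the classes,
$$\|g_j(y(s))-g_i(y(s))\|\le c(s)\max_{l\in F}\operatorname{dist}(v_l(s),V).$$

**Proof:** Write $x=x(s)$ and $y=y(s)$. The vectors $w_j=B^TJ_j(y-B\mu_j)$ lie in $V$ and satisfy $\sum s_jw_j=0$ and $g_j(y)=\mu_j+\Sigma_jw_j$. With $\bar g=\sum s_lg_l(y)$ we have $r_j=\bar g-g_j(y)$, so
$$w_j-v_j=\Sigma_j^{-1}(\bar g-x-r_j).$$
Multiplying by $s_j$ and summing gives $P(s)(\bar g-x)=\sum s_l\Sigma_l^{-1}r_l$. This proves (a).

The matrix $T_j=B^TJ_jB\Sigma_j$ is the identity on $V$. Thus $\rho_j=T_jv_j-v_j$ has norm at most $\|T_j-I\|\operatorname{dist}(v_j,V)$. Since $T_jv_j=B^TJ_j(Bx-B\mu_j)$ and $\sum s_jv_j=0$,
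$$g_j(Bx)=x+\Sigma_j\rho_j,\qquad Bx-y=J(s)^{-1}B\sum_ls_l\rho_l.$$
The $g_j$ are affine, so (b) follows. QED.

**Proof of Theorem 1:** For real $u\perp V$, the function $u^Tv_j(s)$ is rational on the hyperplane $\sum s_l=1$. If it vanishes on the real simplex, or at all points $s^{[m]}+\iota\omega$, then it vanishes wherever $P(s)$ is invertible on that hyperplane.

Suppose $V\supseteq\mathcal R$. Then $v_j(s)\in V$ for every admissible $s$. Lemma 2(b) gives $r_i(s)=0$, and (10) gives $\beta(B)=0$.

Conversely, suppose $\beta(B)=0$. Then $b_i^{[m]}=0$ by (11). In the variables $\log\alpha_l$, formula (10) is a Fourier integral, so its continuous integrand vanishes. The factors $s_i$, $\Gamma(-s_l)$ and $Z(s)$ are nonzero. Thus every $r_i(s^{[m]}+\iota\omega)$ is zero. Lemma 2(a) and the first paragraph give $V\supseteq\mathcal R$.

Finally, $\mathcal R$ contains the vectors $h_0,\dots,D^{n-1}h_0$ of (5) for classes 1 and 2. Their determinant is a rational function of the parameters. It is nonzero when $D$ is diagonal with distinct entries and $h_0$ has no zero entry. It is therefore nonzero almost everywhere. QED.

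The next lemma removes the dependence on conditioning. It places no restriction on the size of $Q$.

**Lemma 3:** Let $\xi$ be a normal vector, $Q=Q(\xi)$ a real polynomial of degree at most two, and $\ell=\ell(\xi)$ a real affine function. Let $d\ge1$, and suppose $E\{\ell e^{zQ}\}=O(z^d)$ as real $z\to0$. Then
$$|E\{\ell e^{\iota Q}\}|\le2\,(2/3)^d\,(\operatorname{Var}\ell)^{1/2}.$$

**Proof:** The hypothesis gives $E\{\ell\}=0$. After an affine change of variables and a scaling of $\ell$, we may assume that $\xi$ is standard and
$$Q=\text{const}+\sum_a\big(h_a\xi_a-\tfrac12\lambda_a\xi_a^2\big),\qquad \ell=\sum_a\ell_a\xi_a,\qquad\sum_a\ell_a^2=1.$$
For $z$ small or purely imaginary, $E\{\ell e^{zQ}\}=E\{e^{zQ}\}\,\phi(z)$, where
$$\phi(z)=\sum_a\frac{zh_a\ell_a}{1+z\lambda_a}.$$
Thus $\phi$ vanishes to order at least $d$ at $0$, and its poles are real and simple. With $H^2=\sum h_a^2/(1+\lambda_a^2)$ and $H\ge0$, we also have

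$$|E\{e^{\iota Q}\}|=e^{-H^2/2}\prod_a(1+\lambda_a^2)^{-1/4}. \tag{12}$$

Let $R=3/2$. For $z=Re^{\iota\theta}$ and real $\lambda$,
$$|1+z\lambda|\ge|\sin\theta|\max(1,R|\lambda|)\ge|\sin\theta|\sqrt{(1+\lambda^2)/2}.$$
Also $|1-z^2/R^2|=2|\sin\theta|$. The Schwarz inequality therefore bounds $|(1-z^2/R^2)\phi(z)|$ by $3\sqrt2\,H$ on this circle.

For each $a$ with $|\lambda_a|>1/R$, introduce the Blaschke factor
$$\chi_a(z)=\frac{R(1+\lambda_az)}{R^2\lambda_a+z}.$$
It is holomorphic on $|z|\le R$ and has modulus one on the boundary. The product $(1-z^2/R^2)\phi(z)\prod\chi_a(z)$ has no poles on the closed disc. Schwarz's lemma at $z=\iota$ gives
$$\tfrac{13}9\,|\phi(\iota)|\prod|\chi_a(\iota)|\le3\sqrt2\,H\,(2/3)^d.$$

The convex function $(1+t)^{3/2}$ lies above its tangent $\frac94t+\frac9{16}$ at $t=\frac54$. Consequently
$$|\chi_a(\iota)|^{-2}=\frac{\frac94\lambda_a^2+\frac49}{1+\lambda_a^2}\le(1+\lambda_a^2)^{1/2}.$$
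The product in (12) thus compensates for all the Blaschke factors, and
$$|E\{\ell e^{\iota Q}\}|\le\tfrac{27\sqrt2}{13}\,He^{-H^2/2}(2/3)^d\le2\,(2/3)^d.$$
QED.

**Proof of Theorem 2:** Fix a face $F$, indices $i,j\in F$, a vector $\omega$ as in (10), and a real unit vector $u$. By Hölder's inequality, $Z(s^F)\le1$. Let $\xi$ have the normal density
$$Z(s^F)^{-1}\prod_{l\in F}p_l^{1/|F|},$$
and put $Q=\sum\omega_l\log p_l$ and $\ell=u^T(g_j-g_i)$.

Since $V\supseteq V_d$, we have $\operatorname{dist}(v_l(s^F+z\omega),V)=O(z^d)$ for $l\in F$. By (7) and Lemma 2(b), the hypothesis of Lemma 3 holds.

The covariance of $\xi$ is $J(s^F)^{-1}\le|F|\,B\Sigma_jB^T$. Under $p_j$, the conditional mean $u^Tg_j$ has variance at most $u^T\Sigma_ju\le\sigma^2$. Hence $\operatorname{Var}u^Tg_j(\xi)\le|F|\sigma^2$, and likewise for $i$. Lemma 3 and (7) now give, at $s=s^F+\iota\omega$,

$$\big|Z(s)\,u^T[g_j(y(s))-g_i(y(s))]\big|\le4\sqrt{|F|}\,\sigma\,(2/3)^d. \tag{13}$$

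Insert (13) in (10). We have $|\prod\alpha_l^{s_l}|\le1$, and $\int|s_is_j\prod\Gamma(-s_l)|\,d\omega$ is finite and depends only on $|F|$. Summing over $j$ and $F$ proves the bound.

For $m=2$ this integral is $\frac1{2\pi}\int_{\mathbb R}\pi\operatorname{sech}(\pi t)\,dt=\frac12$, and $\sqrt{\alpha_1\alpha_2}\le\frac12$. Thus $\|b_1\|=\|b_2\|\le\sqrt2\,\sigma(2/3)^d$, which gives $C_2=2$. QED.

## APPENDIX B

### PROOF OF THEOREM 3

Put $q=m-1$ and $d=2^L$. Index the standard basis $\mathbf e_a$ of $\mathbb R^n$ by the grid $\{0,\dots,d-1\}^q$. The letter $C$ denotes constants depending only on $m$, which may change from line to line.

**Lemma 4:** Each grid point $a\ne0$ can be given a parent $a^-$, obtained by lowering one coordinate $l(a)$ by one, and a weight $\tau_a\in(0,1]$, with the following properties.

(a) $\sum_a\tau_a^2\le2qd$.

(b) The product of the weights along the path from any point to $0$ is at least $2^{-4q^2d}$.

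**Proof:** Let $\nu(t)$ be the exponent of $2$ in $t$, with $\nu(0)=L$. Choose $l(a)$ to minimize $\nu(a_l)$. This coordinate is nonzero. Set
$$j(a)=\min_{l\ne l(a)}\nu(a_l),\qquad\tau_a=2^{-q(L-j(a))},$$
with $j(a)=L$ if $q=1$.

If $j(a)=j$, then $q-1$ coordinates of $a$ are multiples of $2^j$. There are at most $qd\,2^{(q-1)(L-j)}$ such points. Summing over $j$ gives (a).

Passing to the parent leaves those $q-1$ coordinates unchanged, so $j(a)$ never decreases along a path. The steps with $j(a)=j$ are therefore consecutive. In each of them, the coordinate being lowered is not a multiple of $2^{j+1}$. Each coordinate is thus lowered fewer than $2^{j+1}$ times during these steps. The sum of $-\log_2\tau_a$ along the path is at most
$$\sum_{j=0}^Lq2^{j+1}\cdot q(L-j)\le4q^2d.$$
QED.

**The classes.** Define
$$A_l=\frac1{8q}\sum_{a:\,l(a)=l}\tau_a\big(\mathbf e_a\mathbf e_{a^-}^T+\mathbf e_{a^-}\mathbf e_a^T\big)\quad(l\le q),\qquad A_m=-\sum_{l\le q}A_l.$$
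For $l\le q$, each row of the symmetric matrix $A_l$ has at most two nonzero entries, so $\|A_l\|\le1/(4q)$. By Lemma 4(a), the Hilbert–Schmidt norms satisfy $\|A_l\|_{HS}^2\le Cd$ for all $l\le m$. Set
$$\Sigma_l^{-1}=2(I+A_l),\qquad\mu_l=2\Sigma_l\mathbf e_0.$$
Then $\frac13I\le\Sigma_l\le I$ and $\|\mu_l\|\le2$. In the coordinates $z_l=s_l-s_m$, $l\le q$, formula (4) becomes

$$x=\Big(I+\sum_{l\le q}z_lA_l\Big)^{-1}\mathbf e_0,\qquad\frac1m\sum_jv_j=2(x-\mathbf e_0). \tag{14}$$

As a function of $z$, the vector $x$ is holomorphic with norm at most $2$ on the polydisc $|z_l|\le2$.

Fix $B$ of rank less than $n/2$, with $BB^T=I$, and write $\beta=\beta(B)$.

**Step 1. The ridgeline does not lie close to $V+\mathbb R\mathbf e_0$.** For grid points $a,a'$, let $M_{a,a'}$ be the coefficient of $z^a$ in $\mathbf e_{a'}^Tx$. For a unit vector $u$, the entries of $Mu$ are Taylor coefficients of $u^Tx$. Parseval's identity gives

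$$\|Mu\|\le\max_{|z_l|\le1}|u^Tx|\le2. \tag{15}$$

Expand the inverse in (14) as a geometric series. Then $M_{a,a'}$ is a sum over walks from $0$ to $a'$ in the tree of Lemma 4 that take exactly $a_l$ steps parallel to the $l$th axis, for each $l$. It vanishes unless $a\ge a'$ coordinatewise. For $a=a'$, only the direct path contributes, and that path has fewer than $qd$ steps.

Ordering the grid by coordinate sum therefore makes $M$ triangular. By Lemma 4(b), its diagonal entries have modulus at least
$$\lambda=(8q)^{-qd}\,2^{-4q^2d}.$$
The singular values of $M$ are at most $2$, and their product is at least $\lambda^n$. Hence the largest $n/2+1$ of them are at least $\lambda^2/2$. Since $\dim(V+\mathbb R\mathbf e_0)\le n/2$, there is a real unit vector $u$ orthogonal to $V$ and $\mathbf e_0$ with $\|Mu\|\ge\lambda^2/2$.

We use the following case of the two-constants theorem [10, Section 4.3]. There is an absolute $\theta\in(0,1)$ such that a holomorphic function of one variable, bounded by $1$ on $|z|<2$ and by $\eta\le1$ on the segment $\iota[-1,1]$, is bounded by $\eta^\theta$ on $|z|\le1$.

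Let $\eta$ be the maximum of $|u^Tx|/2$ on $\iota[-1,1]^q$. Applying the theorem in each variable in turn and using (15), we get $\lambda^2/4\le\eta^{\theta^q}$. Thus

$$\eta\ge e^{-Cd}. \tag{16}$$

Every point of $\iota[-1,1]^q$ comes from an $s=s^{[m]}+\iota\omega$ with $\max_l|\omega_l|\le2$. The bounds (17) and (18) below are for these $s$.

**Step 2. Small bias makes $Z(s)r_i(s)$ small.** The matrix $\Sigma_jB^TJ_jB$ is an orthogonal projection conjugated by $\Sigma_j^{1/2}$, so its norm is at most $\sqrt3$. It follows that $\int p_l\|g_j\|\,dy\le C\sqrt n$. By (9) and (11),
$$\|b_i^{[m]}(\alpha)\|\le C\sqrt n\,\min_l\alpha_l,\qquad\|b_i^{[m]}(\alpha)\|\le C\beta\max_l\alpha_l.$$

Take $\alpha=(e^{t_1},\dots,e^{t_q},1)$ and $\rho=\max\alpha_l/\min\alpha_l$. Then $\rho\ge e^{\|t\|_\infty}$ and $\prod\alpha_l^{1/m}\ge\rho^{1/m}\min\alpha_l$. The geometric mean of the two bounds, with weights $1-\frac1{2m}$ and $\frac1{2m}$, gives
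$$\Big\|b_i^{[m]}(\alpha)\prod_l\alpha_l^{-1/m}\Big\|\le C\sqrt n\,\beta^{1/(2m)}e^{-\|t\|_\infty/(2m)}.$$

By (10) and Fourier inversion, the Fourier transform in $t$ of the vector on the left is $s_i\prod_l\Gamma(-s_l)\,Z(s)r_i(s)$. On our compact range of $s$, the factor $|s_i\prod\Gamma(-s_l)|$ has a positive lower bound depending only on $m$. Integrating the last inequality gives

$$|Z(s)|\,\|r_i(s)\|\le C\sqrt n\,\beta^{1/(2m)}. \tag{17}$$

**Step 3. $Z(s)$ is not too small.** We have $I\le J_l\le3I$. Apply the identity $U^{-1}-W^{-1}=U^{-1}(W-U)W^{-1}$ before and after compression by $B$. This gives $\|J_l-J_j\|_{HS}^2\le Cd$.

Put $J=\frac1m\sum J_l$ and $E_l=J^{-1/2}J_lJ^{-1/2}-I$. Then
$$\sum_lE_l=0,\qquad\|E_l\|_{HS}^2\le Cd,\qquad I+E_l\ge\tfrac13I.$$
The argument of the exponential in (8) is bounded in modulus by $C$, since $\|J(s)^{-1}\|\le1$ and $\|B\mu_l\|\le2$. Hence
$$|Z(s)|\ge e^{-C}\prod_l\det(I+E_l)^{1/(2m)}\;\Big|\det\Big(I+\iota\sum_l\omega_lE_l\Big)\Big|^{-1/2}.$$
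Now $\log\det(I+E_l)\ge\operatorname{tr}E_l-C\|E_l\|_{HS}^2$, and the traces sum to zero. Also $|\det(I+\iota E)|\le\exp(\|E\|_{HS}^2/2)$ for real symmetric $E$. Therefore

$$|Z(s)|\ge e^{-Cd}. \tag{18}$$

**Conclusion.** Since $\sqrt n\le e^{Cd}$, (17) and (18) give $\|r_i(s)\|\le e^{Cd}\beta^{1/(2m)}$ for every $i$. We have $\|P(s)^{-1}\|\le1$ and $\|\Sigma_l^{-1}\|\le3$, so Lemma 2(a) gives a bound of the same form for each $|u^Tv_j(s)|$. By (14) and $u\perp\mathbf e_0$,
$$\eta\le e^{Cd}\beta^{1/(2m)}.$$
Comparison with (16) gives $\beta\ge e^{-C_m'd}$. QED.

**Remark:** Theorems 2 and 3 determine the order of $k_m(\varepsilon)$ for fixed $m$. They do not determine its leading constant, and the base $2/3$ is not claimed to be best possible.

## REFERENCES

1. T. W. Anderson and R. R. Bahadur, Classification into two multivariate normal distributions with different covariance matrices, Ann. Math. Statist., Vol. 33, 1962, 420–431.

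2. M. Bachmayr and A. Cohen, Kolmogorov widths and low-rank approximations of parametric elliptic PDEs, arXiv:1502.03117, 2015.

3. M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, Omniprediction with the minimum number of linear scores, arXiv:2611.30625, 2026.

4. V. L. Dol'nikov, A generalization of the ham sandwich theorem, Math. Notes, Vol. 52, 1992, 771–779.

5. P. Gopalan, L. Hu, M. P. Kim, O. Reingold, and U. Wieder, Loss minimization through the lens of outcome indistinguishability, Proceedings of Innovations in Theoretical Computer Science, 2023.

6. L. F. Guseman, Jr., B. C. Peters, Jr., and M. Swasdee, Estimating normal mixture parameters from the distribution of a reduced feature vector, NASA CR-151209, Texas A&M University, November, 1976.

7. L. Hu, K. Tian, and C. Yang, Omnipredicting single-index models with multi-index models, arXiv:2411.13083, 2024.

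8. M. Ohlberger and S. Rave, Reduced basis methods: success, limitations and future challenges, arXiv:1511.02021, 2015.

9. B. C. Peters, Jr., R. Redner, and H. P. Decell, Jr., Characterizations of linear sufficient statistics, NASA CR-151551, University of Houston.

10. T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

11. S. Ray and B. G. Lindsay, The topography of multivariate normal mixtures, Ann. Statist., Vol. 33, 2005, 2042–2065.

12. R. T. Živaljević and S. T. Vrećica, An extension of the ham sandwich theorem, Bull. London Math. Soc., Vol. 22, 1990, 183–186.
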